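# ARBOR: Almost Constant-Time Local Updates for Fully Nonlinear Neural Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Monte Carlo with neural quantum states requires many evaluations of a network after single spin flips. DysonNet makes them cheap by keeping hidden nonlinearities away from globally mixed features, but its sampler bound is still a power of the system size $N$ per step for power-law kernels. We prove that neither limitation is necessary. Our algorithm, ARBOR, applies to networks of any fixed depth in any fixed dimension, with smooth nonlinearities between multiscale mixers such as power-law or state-space kernels. For normalized mixers and Lipschitz activations it maintains the amplitude to inverse-polynomial accuracy in amortized time $O(N^\delta)$ per accepted flip, for every $\delta>0$. For DysonNet with such kernels the cost is polylogarithmic at every interaction range. For unnormalized power laws we determine the optimal exponents of three tasks: arbitrary flip sequences, equilibrium sampling and the local energy. They have three different thresholds. We also show that exact sampling takes constant expected time per step for smooth networks of fixed depth and bounded weight norms, including softmax Transformers.

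## I. Introduction

Neural quantum states (NQS) encode a many-body amplitude $\Psi(\sigma)$ in a neural network and are optimized by variational Monte Carlo [1,2]. Both a Metropolis sweep and a local energy need $\Psi$ on about $N$ configurations that differ by local moves. If each takes a forward pass, the cost is at least quadratic in $N$.

Fast updates are known in several restricted settings.

- Networks with a finite receptive field can be updated inside a light cone [3,4].
- Long-range pair energies admit logarithmic-time multipole updates [5,6] and constant-time randomized samplers [7,8].
- Incremental Transformers reuse quantized activations, with empirical savings [9].
- Contractive nonlinear propagation on graphs can be maintained to accuracy $\epsilon$ at cost $O(1/\epsilon)$ per change [10].

The closest work is that of Winter and Nunnenkamp [11]. Their DysonNet is linear in the globally mixed stream, so it is a truncated Dyson series. Their ABACUS algorithm evaluates a trial flip in constant time from cached link tensors. This has two costs. Long-range couplings in the pooled features are truncated at finite order. Accepted flips also invalidate the cache, so their bound per Metropolis step is $O(N^\gamma\log N)$ with $\gamma>0$ for power-law kernels, and $O(N\log N)$ in the all-to-all limit.

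We show that the nonlinearities can be placed anywhere. Near its current internal state, a deep network is accurately described by a finite sum of tree diagrams, which generalize the chains of a Dyson series. Each diagram can be updated exactly in logarithmic time. It remains to move the expansion point of those neurons that have drifted. We bound this work for each task and prove matching lower bounds (Table I).

| Network | Trial flip | Metropolis step | Arbitrary accepted flip |
|---|---|---|---|
| Deep convolutional, forward pass | $N\log N$ | $N\log N$ | $N\log N$ |
| DysonNet, Ref. [11] | $1$, given links | $\log^2N$ to $N\log N$ | $N\log N$ |
| **DysonNet, any range** | polylog $N$ | polylog $N$ | polylog $N$ |
| **Nonlinear, $\kappa=0$** | $N^\delta$ | $N^\delta$ | $N^\delta$ |
| **Nonlinear, $0<\kappa\le\frac12$** | $N^\delta$ | $N^\delta$ | $N^{\kappa+\delta}$ |
| **Nonlinear, $\frac12<\kappa<1$** | $N^\delta$ | $N^{2\kappa-1+\delta}$ | $N^{\kappa+\delta}$ |
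| **Nonlinear, $\kappa\ge1$** | $N^{1+\delta}$ | $N^{1+\delta}$ | $N^{1+\delta}$ |

**Table I. Amortized cost per local update.** Bold rows are proved here for multiscale mixers, with $\delta>0$ arbitrary. The excess range $\kappa$ is defined in Eq. (6) and vanishes for summable or Kac-normalized power laws. For $0<\kappa<1$ the Metropolis chain starts in equilibrium. The last four rows are optimal in the sense of Theorem 5.

## II. Multiscale networks: Deep architectures with long-range mixers

Spins $\sigma_x=\pm1$ live on $\Lambda=\{0,\dots,n-1\}^D$, with $N=n^D$ large. The distance $|x-y|$ between sites is the maximum norm, with open or periodic boundaries, and $\langle x-y\rangle=1+|x-y|$. Feature vectors carry the Euclidean norm. We write $\sigma^j$ for $\sigma$ with spin $j$ flipped, and $\Delta_jF=F(\sigma^j)-F(\sigma)$. Time counts operations on real numbers.

**Definition (deep network).** Fix a depth $L$ and a window $w$, and let the width be $d=N^{o(1)}$. The fields $a^{(l)}_x\in\mathbb R^d$ for $1\le l\le L$ and features $h^{(l)}_x\in\mathbb R^d$ for $0\le l\le L$ are

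$$
a^{(l)}_x=\sum_yG^{(l)}_{xy}h^{(l-1)}_y,\qquad 
h^{(l)}_x=\phi^{(l)}_x\big(\sigma;a^{(1)}_x,\dots,a^{(l)}_x\big).\tag{1}
$$

The output is $\log\Psi=f(\Omega)\in\mathbb C$, where $\Omega=\sum_xh^{(L)}_x$. The mixer $G^{(l)}$ consists of one $N\times N$ matrix per channel. The activation $\phi_x^{(l)}$ is smooth in the fields and reads directly only the spins within distance $w$ of $x$.

Channel mixing, residual connections, gates and site disorder can all be placed in $\phi$. DysonNet is the case where $\phi$ is affine in the fields. A real restricted Boltzmann machine (RBM) has $L=1$ and $\phi=\log\cosh$.

**Definition (cell matrix).** Put $J=\lceil\log_2n\rceil$ and $[x]_k=\lfloor x/2^k\rfloor$, coordinatewise. A *cell* of scale $k\in\{0,\dots,J\}$ is a nonempty level set of $[\cdot]_k$ in $\Lambda$. A *cell matrix* of scale $k$ and offset $s\in\mathbb Z^D$ has entries

$$
U(x)\,V(y)\,\mathbf 1\big\{[y]_k-[x]_k=s\big\},\tag{2}
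$$

where $U$ and $V$ are arbitrary real functions.

We assume that the following hold for some constant $b\ge0$.

**(A) Smooth activations.** For each fixed $p$, the partial derivatives of $\phi_x^{(l)}(\sigma;\cdot)$ of orders $0,\dots,p$ can be evaluated in time $N^{o(1)}$. They are $O_p(N^b)$ whenever each argument is within distance $1$ of the corresponding field $a_x^{(m)}(\sigma)$. The readout $f$ takes time $N^{o(1)}$ and is $O(N^b)$-Lipschitz on the unit ball around each $\Omega(\sigma)$.

**(B) Multiscale mixers.** Mixer entries are $O(N^b)$ and can be evaluated in time $N^{o(1)}$. For each fixed $K$, each mixer matrix is entrywise within $N^{-K}$ of a sum of $r=N^{o(1)}$ cell matrices, computable in time $N^{1+o(1)}$.

Condition (B) is the structure behind fast multipole methods and hierarchical matrices [12,13]. It holds with polylogarithmic $r$ for power laws of any exponent, for logarithmic and exponential kernels, for finite convolutions, and for Fourier layers and one-dimensional state-space layers with a fixed number of modes (Appendix A). It requires neither decay nor translation invariance.

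Our running times depend on the *sensitivities*

$$
I_q=\max_{\sigma,j}\sum_{l,x}\big|\Delta_ja^{(l)}_x\big|^q,\qquad q\ge1.\tag{3}
$$

Call the activations *stable* if, for all $\sigma,j,l,x$,

$$
|\Delta_jh^{(l)}_x|\le N^{o(1)}\Big(\mathbf 1\{|x-j|\le w\}+\sum_{m\le l}|\Delta_ja^{(m)}_x|\Big).\tag{4}
$$

This holds when they are uniformly Lipschitz in spins and fields on the values that occur. If the activations are stable and the mixers have absolute column sums $N^{o(1)}$, summing Eq. (4) over $x$ and inducting on $l$ gives $I_1=N^{o(1)}$.

## III. ARBOR: Local updates by resumming tree diagrams

Suppose first that the activations are polynomials in the fields. Expanding Eq. (1) gives a sum of trees, with a mixer on each edge and a local coefficient on each vertex. After inserting Eq. (2), each edge has a definite scale. We contract the edges from fine to coarse scales and store the partial sums. A change at one site affects only boundedly many partial sums per scale and diagram.

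This step is related to multibody multipole methods [14] and to the maintenance of hierarchical database queries [15]. Appendix B proves the following statement.

**Proposition 1 (Polynomial networks).** *Let the activations be polynomials of fixed degree in the fields, with site-dependent coefficients. Let each mixer matrix be a sum of at most $r$ cell matrices. Let $R_x$ be a further site-dependent polynomial of fixed degree in the fields at $x$. There is $\tau=(rd\log N)^{O(1)}$ such that, after a set-up of cost $N\tau$, each of these operations is exact and takes time $\tau$:*

1. *replacing all polynomial coefficients at one site;*
2. *computing $\sum_{x\in Q}R_x$ for any cell $Q$.*

A flip changes the coefficients at $O(1)$ sites. A DysonNet of fixed depth and width with the kernels of Appendix A therefore has polylogarithmic worst-case cost per accepted flip, at every interaction range. The only error comes from the kernel approximation, and Appendix C bounds it by any desired inverse power of $N$.

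For general activations we store a *centre* $\bar a^{(l)}_x$ for every field. Let $P^{(l)}_x$ be the Taylor polynomial of degree $p-1$ of $\phi^{(l)}_x(\sigma;\cdot)$ at $(\bar a^{(1)}_x,\dots,\bar a^{(l)}_x)$. The *surrogate network* has these activations and has sums of cell matrices as mixers. We mark its variables with hats.

The surrogate is accurate while each field stays near its centre, and it can itself locate the fields that do not. Fix a large even integer $\nu$, put $\theta=N^{-1/\nu}$, and define

$$
S_l(Q)=\sum_{x\in Q}\big|\hat a^{(l)}_x-\bar a^{(l)}_x\big|^\nu .\tag{5}
$$

The summand is a polynomial in the surrogate fields, so Proposition 1 maintains $S_l(Q)$. It also supplies $\hat\Omega$ and any single field $\hat a_x^{(l)}$.

> **Algorithm 1. ARBOR flip of spin $j$ with tolerance $\rho$**
>
> 1. Flip spin $j$. Recompute $P_x^{(l)}$ for all $l$ and all $|x-j|\le w$.
> 2. For $l=1,\dots,L$, repeat the following while $S_l(\Lambda)>\rho^\nu$:
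>    - Descend from $\Lambda$ to a single site $x$, always entering the subcell with the largest $S_l(Q)/|Q|$.
>    - *Recentre* $(x,l)$: set $\bar a^{(l)}_x\leftarrow\hat a^{(l)}_x$ and recompute the polynomials at $x$.
> 3. Return $f(\hat\Omega)$.

The set-up builds the surrogate with zero centres and then recentres every site, one layer after another. A *committed* flip uses $\rho=\theta^3$. A *trial* flip uses $\rho=\theta$ and afterwards undoes its memory writes. The two tolerances prevent rejected trials from repeatedly paying for the same accumulated drift.

Appendix C proves the main result.

**Theorem 2 (ARBOR accuracy and complexity).** *Assume (A) and (B), and fix $K\ge3$, $q\ge1$ and $\delta>0$. For suitable constants $\nu$ and $p$, ARBOR deterministically returns $\log\Psi$ with error at most $N^{-K}$, however many flips have been made. Set-up time and memory are $O(N^{1+\delta})$. Moreover:*

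1. *each trial flip takes time $O(N^\delta(1+I_q))$;*
2. *the first $T$ committed flips take total time $O(TN^\delta(1+I_1))$, for every $T$ and every sequence;*
3. *no flip takes more than $O(N^{1+\delta})$ time.*

The proof also covers moves that flip a bounded number of spins, since these change $I_q$ by a constant factor. Thus the $O(N)$ amplitude ratios in the local energy of a local Hamiltonian cost $O(N^{1+\delta})$ in total, as soon as $I_q=N^{o(1)}$ for *some* fixed $q$.

## IV. Exact samplers

Approximate amplitudes can drive an exact Metropolis chain through the screened acceptance rule of Refs. [11,16]. Propose a uniformly random site $j$ and draw $u$ uniformly from $[0,1]$. A trial flip gives an estimate $\hat\lambda$ of $\lambda=2\,\mathrm{Re}\,\Delta_j\log\Psi$ with error at most $4N^{-K}$.

This decides the test $\log u<\lambda$ unless $|\log u-\hat\lambda|\le4N^{-K}$. In that event, which has probability at most $8N^{-K}$, we evaluate the original network in time $N^{2+o(1)}$. Accepted flips are committed. The chain is exact, and the expected cost of the fallback is $o(1)$.

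Theorem 2 bounds the cost of this chain in terms of $I_1$, from any starting configuration. In equilibrium, detailed balance improves the bound. The fields then move at most diffusively, so recentring is governed by squared displacements (Appendix D).

**Theorem 3 (Equilibrium sampling).** *Assume (A) and (B), and fix $\delta>0$. Started from $|\Psi|^2$, the exact Metropolis chain can be run for $T$ steps in expected time $O(TN^\delta(1+I_2))$ after set-up, reporting $\log\Psi$ to accuracy $N^{-K}$ at each step.*

If only samples are needed, a bound on the weights can replace condition (B), and the cost becomes strictly constant. Consider a circuit of fixed depth $L$ with arbitrary layer sizes:

$$
z^{(0)}=\sigma,\qquad z_i^{(l)}=\psi_i(t_i),\qquad t_i=\beta_i+\sum_kW^{(l)}_{ik}z_k^{(l-1)},\qquad \log|\Psi|=\sum_ic_iz_i^{(L)}.
$$

Neurons in different layers have different labels, and $|W|$ denotes entrywise absolute value. Appendix E proves the following.

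**Theorem 4 (Constant-time sampling).** *Suppose that the $\psi_i$ and their first four derivatives can be evaluated at unit cost and are bounded on bounded intervals, uniformly in $i$ and $N$. Suppose that, for a constant $A$, all neurons $i$ and all spins $j$,*

$$
|\beta_i|+\sum_k|W_{ik}|\le A,\qquad \sum_k|c_k|\big(|W^{(L)}|\cdots|W^{(1)}|\big)_{kj}\le A .
$$

*After preprocessing that is linear in the circuit size and independent of $\sigma$, a heat-bath update of any spin in any configuration can be performed exactly in $O(1)$ expected time.*

This covers arbitrary mixers with bounded absolute row and column sums. It also covers smooth softmax Transformers of fixed depth and width with bounded parameters. To see this, use neurons indexed by pairs of sites, form products from squares, and average over sites with weights $1/N$. The averaged softmax denominator is bounded below, so its reciprocal has a smooth extension. The total path weight to the output is $O(1/N)$ from a pair neuron and $O(1)$ from a site neuron.

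## V. Power-law mixers: Three sharp thresholds

Consider all networks that satisfy (A), (B) and Eq. (4), and whose mixers obey, in every channel,

$$
|G^{(l)}_{xy}|\le N^{o(1)}\langle x-y\rangle^{-\alpha_l},\quad 0\le\alpha_l\le D;
\qquad \kappa:=\sum_{l=1}^L\Big(1-\frac{\alpha_l}{D}\Big).\tag{6}
$$

Faster decay counts as $\alpha_l=D$. So does a Kac-normalized power law, because $n^{\alpha-D}\langle x\rangle^{-\alpha}\le\langle x\rangle^{-D}$ for $\alpha\le D$.

Each of the following tasks asks for $N$ values of $\log\Psi$ to accuracy $N^{-K}$, with set-up included in the cost.

| Task | Exponent $e$ |
|---|---|
| (a) All single flips of a given configuration | $0$ if $\kappa<1$, and $1$ if $\kappa\ge1$ |
| (b) $N$ Metropolis steps from an equilibrium sample | $\min\{1,\max\{0,2\kappa-1\}\}$ |
| (c) $N$ prescribed consecutive flips | $\min\{1,\kappa\}$ |

The Orthogonal Vectors (OV) hypothesis concerns two lists of $N$ vectors in $\{0,1\}^{C\log N}$. It states that for every $\epsilon>0$ there is a $C$ for which an orthogonal pair, one from each list, cannot be detected in time $O(N^{2-\epsilon})$. It follows from the Strong Exponential Time Hypothesis [17].

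**Theorem 5 (Optimal exponents).** *Fix $D$, $L$ and $\alpha_1,\dots,\alpha_L$, and let $\delta>0$.*

1. *Each task can be done in time $O(N^{1+e+\delta})$, in expectation for (b).*
2. *Suppose an algorithm is always correct and accesses the activations only by evaluating them and their derivatives. Then for each task it needs expected time $\Omega(N^{1+e})$ on some instance.*
3. *Under the OV hypothesis, no algorithm does (a) or (c) in time $O(N^{1+e-\delta})$, even for explicitly given networks of width $O(\log N)$ with linear and logistic activations.*

The proof is in Appendix F. For a single layer, as in an RBM, the three tasks have almost constant cost per amplitude for $\alpha>0$, $\alpha\ge D/2$ and $\alpha\ge D$, respectively. For example, a two-dimensional RBM with unnormalized inverse-distance weights has almost linear-time equilibrium sweeps, although its weights are not summable.

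## VI. Conclusion

Fast local updates do not require a network to be linear in its long-range stream. For multiscale mixers, their cost is controlled by how far a flip displaces the hidden fields. The relevant norm is $\ell^1$ for arbitrary dynamics, $\ell^2$ under detailed balance, and any $\ell^q$ for the local energy.

These are asymptotic results, and we have not benchmarked them. The constants and powers of $\log N$ in ARBOR grow rapidly with $L$, $K$ and $1/\delta$. The constant in Theorem 4 grows rapidly with $L$ and $A$. We bound the cost of a Monte Carlo step and make no claim about mixing times. Growing depth and nonsmooth activations are not covered.

## Appendix A: Standard kernels are multiscale

This is the usual multipole argument [12,13], written in terms of Eq. (2). Let $G_{xy}=g(x-y)$ with $|g|\le N^b$. Suppose there are a set $Z$ of $O(1)$ points and a constant $C\ge1$ such that, for all multi-indices $\mathbf m$,

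$$
|\partial^{\mathbf m}g(z)|\le N^b\,\mathbf m!\,\big(C/\mathrm{dist}(z,Z)\big)^{|\mathbf m|}
$$

whenever $z\in[-n,n]^D$ and $\mathrm{dist}(z,Z)\ge1$.

Cauchy's estimates give this bound for powers, logarithms and decaying exponentials of the Euclidean distance, with $Z=\{0\}$. They also give it for the periodic chord distance, with $Z=\{-n,0,n\}^D$, and for the ring distance in one dimension, with $Z=\{0,\pm n/2,\pm n\}$.

Call a pair of scale-$k$ cells with offset $s$ *far* if $\mathrm{dist}(-2^ks,Z)\ge(2C+1)2^k$. Only $O(1)$ offsets per scale are not far. Starting from $(\Lambda,\Lambda)$, subdivide each pair until it is far or has scale $0$. This partitions $\Lambda\times\Lambda$ using $O(1)$ offsets per scale. At scale $0$, one cell matrix per offset reproduces the entries exactly.

For a far pair $(Q,Q')$, the convex hull of $Q-Q'$ is at distance at least $2C\,2^k$ from $Z$. Let $x_Q$ be a corner of $Q$. Taylor's theorem gives

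$$
\Big|g(x-y)-\sum_{|\mathbf m|<P}(x-x_Q)^{\mathbf m}\frac{\partial^{\mathbf m}g(x_Q-y)}{\mathbf m!}\Big|\le N^b(P+1)^D2^{-P},
$$

so $P=O(\log N)$ suffices.

For fixed $k,s,\mathbf m$, the cell $Q$ is determined by $x$ and also by $y$. The corresponding terms therefore form one cell matrix, with $V=0$ on pairs outside the partition. Hence $r=O(\log^{D+1}N)$. For the listed kernels, power-series arithmetic computes each coefficient in polylogarithmic time.

A one-dimensional state-space mode $\lambda^{|x-y|}$ has rank one on any pair of disjoint intervals, as noted in Ref. [11]. The same partition therefore represents it exactly, with real rank two for a conjugate pair. Finite convolutions use scale $0$, and Fourier modes use scale $J$.

## Appendix B: Tree diagrams can be updated in logarithmic time

**Lemma 6.** *Consider a tree with a fixed number $m$ of vertices. Give each vertex $i$ a weight $\omega_i:\Lambda\to\mathbb R$, and each oriented edge $e=(i,i')$ a scale $k_e$ and an offset $s_e$. After $O(N\log N)$ set-up time, the sum*

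$$
Z=\sum_{(x_i)\in\Lambda^m}\prod_i\omega_i(x_i)\prod_{e=(i,i')}\mathbf 1\big\{[x_{i'}]_{k_e}-[x_i]_{k_e}=s_e\big\}
$$

*can be maintained in time $O(\log N)$ per change of one value $\omega_i(x)$.*

*Proof.* A *$k$-cluster* is a connected component of the forest formed by the edges with $k_e\le k$. For a $k$-cluster $C$ and cell labels $z=(z_i)_{i\in C}$, let $Z_k(C,z)$ be the analogous sum over the vertices and edges of $C$, restricted to $[x_i]_k=z_i$.

If the constraint on an edge $e=(i,i')$ of $C$ holds, then $\|x_{i'}-x_i-2^{k_e}s_e\|_\infty<2^k$. Thus $Z_k(C,z)$ vanishes unless

$$
\|z_{i'}-z_i-2^{k_e-k}s_e\|_\infty<2\quad\text{for all edges of }C.
$$

We store only the entries that satisfy this condition. Because $C$ is connected, fixing any one label $z_i$ leaves at most $4^{D(m-1)}$ of them. They can be addressed in constant time by one label and the differences along the edges.

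Each entry at scale $0$ is a single product. For $k\ge1$, splitting every cell into subcells gives

$$
Z_k(C,z)=\prod_{\substack{e=(i,i')\text{ in }C\\k_e=k}}\mathbf 1\{z_{i'}-z_i=s_e\}
\sum_{z':\,\lfloor z'/2\rfloor=z}\ \prod_{C'}Z_{k-1}(C',z'|_{C'}).
$$

Here $C'$ runs over the $(k-1)$-clusters in $C$. The identity holds because all edges between different $C'$ have scale $k$, so their constraints depend only on $z$. The sum has at most $2^{Dm}$ terms.

Changing $\omega_i(x)$ affects only entries with $i\in C$ and $z_i=[x]_k$. There are $O(1)$ such entries per scale, and we recompute them in increasing order of $k$. At scale $J$ the whole tree is one cluster $C$, and $Z=Z_J(C,0)$. For the set-up, start from zero weights and insert the $mN$ values. ∎

*Proof of Proposition 1.* A *rooted diagram* is a sum as in Lemma 6 with one vertex held at $x$. We claim that each component of each field and feature, as a function of $x$, is a sum of $(rd)^{O(1)}$ rooted diagrams of bounded size. Each vertex weight is a product of boundedly many polynomial coefficients and factors $U,V$, all taken at the position of that vertex. The shapes of the diagrams do not depend on the values of the coefficients.

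The claim holds for $h^{(0)}$, which is a single vertex. It is preserved by sums and by the following operations:

- Multiplying by a coefficient changes the root weight.
- Multiplying two diagrams merges their roots.
- Applying a cell matrix multiplies the root weight by $V$ and attaches a new root of weight $U$.

Each activation has $d^{O(1)}$ monomials of bounded degree, and the depth is fixed. The claim follows by induction, and it also holds for $R_x$.

For every diagram of $R_x$ and every scale $k$, attach a probe vertex to the root by an edge of scale $k$ and offset $0$. Give the probe zero weight and maintain the resulting tree by Lemma 6. To sum over a scale-$k$ cell $Q$, set the probe weight to $1$ at one site of $Q$, add the values of the scale-$k$ trees, and reset the probe. Replacing the coefficients at one site changes $O(1)$ weight values per tree. ∎

## Appendix C: Proof of ARBOR accuracy and complexity

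Choose an even $\nu\ge4$ with $\nu>8\max\{q,2\}/\delta$. Put

$$
B=(2b+3)(L+1),\qquad p=\nu\lceil B+K\rceil,\qquad \eta=\theta^4/2 .
$$

Then $N^B\theta^p\le N^{-K}$. Use (B) to choose surrogate mixers $\hat G$ with entrywise error at most $\theta^p$. Since $p$ and $\nu$ are constants, the time $\tau$ in Proposition 1 is $N^{o(1)}$. Hence the set-up costs $N^{1+o(1)}$, and a flip with $m$ recentrings costs $(1+m)N^{o(1)}$.

*Accuracy.* Call layer $l$ *centred* if $|\hat a_x^{(l)}-\bar a_x^{(l)}|\le\theta$ for all $x$. Let

$$
\varepsilon_l=\max_{m\le l,\;x}|\hat a^{(m)}_x-a^{(m)}_x|,\qquad\varepsilon_0=0 .
$$

Suppose that layers $1,\dots,l$ are centred and $\varepsilon_l\le1/2$. The true fields, surrogate fields and centres of these layers then lie in the convex region specified in (A). Taylor's theorem and the mean value inequality give

$$
|\hat h^{(l)}_x-h^{(l)}_x|\le|P_x^{(l)}(\hat a)-\phi_x^{(l)}(\hat a)|+|\phi_x^{(l)}(\hat a)-\phi_x^{(l)}(a)|\le N^{b+o(1)}(\theta^p+\varepsilon_l).
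$$

From $\hat G\hat h-Gh=\hat G(\hat h-h)+(\hat G-G)h$ we obtain

$$
\varepsilon_{l+1}\le N^{2b+2}(\theta^p+\varepsilon_l).
$$

For $l=L$, the same bound applies to $|f(\hat\Omega)-f(\Omega)|$. Induction gives $\theta^p+\varepsilon_l\le N^{(2b+3)l}\theta^p$, which also maintains the condition $\varepsilon_l\le1/2$. We conclude:

> (∗) If layers $1,\dots,l-1$ are centred, then $\varepsilon_l\le N^{-K}$. If all layers are centred, the output error is at most $N^{-K}$.

For polynomial activations of degree less than $p$ there is no Taylor remainder, and (∗) holds without centring. This is the accuracy claim for DysonNet in Section III.

*Termination.* Recentring $(x,l)$ changes only the activations of layers $l$ and higher. It leaves $\hat a^{(1)},\dots,\hat a^{(l)}$ unchanged and sets one term of $S_l$ to zero. The descent never decreases the mean $S_l(Q)/|Q|$, so the chosen site satisfies

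$$
|\hat a^{(l)}_x-\bar a^{(l)}_x|>\rho N^{-1/\nu}=\rho\theta .\tag{C1}
$$

In particular, each pair $(x,l)$ is recentred at most once per flip. This proves part 3 of Theorem 2 and bounds the memory needed to undo a trial.

When the loop for layer $l$ ends, all its displacements are at most $\rho\le\theta$, and later loops preserve this. By (∗), the output is accurate. Every new centre is also within $N^{-K}$ of the true field at the time it is set, including during set-up. Statement (∗) concerns only the current state, so errors do not accumulate.

*Trial flips.* Before a trial, each centre is within $\theta^3+N^{-K}$ of the true field. By Eq. (C1) and (∗), a pair recentred during the trial has

$$
|\Delta_ja_x^{(l)}|\ge\theta^2-\theta^3-2N^{-K}\ge\eta .
$$

There are at most $I_q\eta^{-q}=O(I_qN^{\delta/2})$ such pairs. This proves part 1.

*Committed flips.* We charge each refresh to accumulated drift, as in the lazy updates of interior-point methods [18]. Let $X_t$ be the configuration after $t$ committed flips. Let $s<t$ be consecutive recentring times of $(x,l)$, counting the set-up as time $0$. Equation (C1) and (∗) give

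$$
|a^{(l)}_x(X_t)-a^{(l)}_x(X_s)|\ge\theta^4-2N^{-K}\ge\eta .\tag{C2}
$$

During $T$ flips, all fields together travel a distance of at most $TI_1$. There are therefore at most $TI_1/\eta$ recentrings. This proves part 2. ∎

## Appendix D: Reversible chains rarely trigger recentring

We use the forward–backward martingale decomposition of Lyons and Zheng [19], in the discrete form used in Ref. [20].

**Lemma 7.** *Let $X_0,\dots,X_T$ be a stationary reversible Markov chain on a finite set, with $T\ge1$. Let $F$ take values in a Euclidean space, and put $F_t=F(X_t)$ and $\mathcal E=\mathbb E|F_1-F_0|^2$. Let $m$ be the largest integer for which there are times $t_0<\dots<t_m$ with all $|F_{t_i}-F_{t_{i-1}}|\ge\eta$. Then $\mathbb E\,m\le36\,T\mathcal E/\eta^2$.*

*Proof.* Let $\mathsf P$ be the transition matrix and $B_t=(\mathsf PF-F)(X_t)$. Jensen's inequality gives $\mathbb E|B_t|^2\le\mathcal E$. Define

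$$
M_t=\sum_{i=1}^t(F_i-F_{i-1}-B_{i-1}),\qquad M'_t=\sum_{i=t+1}^T(F_{i-1}-F_i-B_i).
$$

The sequence $M$ is a martingale. By reversibility, $M'$ is a martingale in reversed time. Both $\mathbb E|M_T|^2$ and $\mathbb E|M'_0|^2$ are at most $T\mathcal E$.

Adding the two sums shows that $2F_t-M_t-M'_t+B_t$ does not depend on $t$. On each of the $m$ intervals, one of $M,M',B$ therefore changes by at least $\zeta=2\eta/3$.

For $M$, put $\tau_0=0$ and let $\tau_{k+1}$ be the first later time with $|M_t-M_{\tau_k}|\ge\zeta/2$. Every interval $(s,t]$ with $|M_t-M_s|\ge\zeta$ contains one of these stopping times. The increments of $M$ between the times $\min\{\tau_k,T\}$ are orthogonal. Hence the expected number of stopping times in $(0,T]$ is at most $4T\mathcal E/\zeta^2$. The same bound holds for $M'$.

For $B$, we have $\sum_i|B_{t_i}-B_{t_{i-1}}|^2\le4\sum_{t=0}^T|B_t|^2$. It accounts for at most $8T\mathcal E/\zeta^2$ intervals in expectation. The total is $16T\mathcal E/\zeta^2=36T\mathcal E/\eta^2$. ∎

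*Proof of Theorem 3.* The screened rule produces exactly the Metropolis chain, which is stationary and reversible. Apply Lemma 7 to each field $a^{(l)}_x$. The corresponding values of $\mathcal E$ sum to at most $I_2$. By Eq. (C2), the expected number of recentrings in committed flips is at most $36TI_2/\eta^2=O(TI_2N^{\delta/2})$. Theorem 2 with $q=2$ bounds the cost of the trials. ∎

## Appendix E: The constant-time sampler is exact

Call a quantity *estimable* if it has an unbiased estimator that is bounded by a constant and takes $O(1)$ expected time. All constants are uniform in $N$, the configuration and the neuron. The next lemma is a Bernoulli-factory argument in the manner of Refs. [21,22].

**Lemma 8.** *If $t$ is estimable, and $\psi$ and its first three derivatives are locally bounded and can be evaluated at unit cost, then $\psi(t)$ is estimable.*

*Proof.* Let $Y$ estimate $t$ with $|Y|\le C$. Tossing a coin of bias $(1+Y/C)/2$ produces heads with probability $\pi=(1+t/C)/2$. Put $g(x)=\psi(C(2x-1))$, so that the target is $g(\pi)$, and define

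$$
v(x)=x(1-x)g''(x),\qquad g_m(x)=g(x)-\frac{v(x)}{2m}.
$$

Toss $2m$ independent coins. Let $X$ be the fraction of heads among all of them, and $X'$ the fraction among the first $m$. Given $X$, the variable $mX'$ is hypergeometric. Thus $X'$ has conditional mean $X$, variance $X(1-X)/(2m-1)$, and third absolute central moment $O(m^{-3/2})$. Expanding $g$ to second order and using that $v$ is Lipschitz gives

$$
U_m:=g_{2m}(X)-\mathbb E[g_m(X')\mid X]
=-\frac{v(X)}{4m}-\frac{v(X)}{2(2m-1)}+\frac{v(X)}{2m}+O(m^{-3/2}).
$$

Hence $|U_m|=O(m^{-3/2})$ for every outcome. Computing $U_m$ takes $2m$ tosses and $O(m)$ further operations.

The series $\sum_{k\ge0}\mathbb EU_{2^k}$ telescopes. By the law of large numbers, its sum is $g(\pi)-\mathbb Eg_1(H)$, where $H\in\{0,1\}$ is one toss. Draw $k\ge0$ with probability $\pi_k\propto2^{-3k/2}$ and return $g_1(H)+U_{2^k}/\pi_k$. This is bounded and unbiased. Its expected time is $O(\sum_k2^k\pi_k)=O(1)$. ∎

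*Proof of Theorem 4.* All $t_i$ and $z_i$ are estimable, by induction over the layers. To estimate $t_i$, sample one input $k$ with probability proportional to $|W_{ik}|$, estimate $z_k$, reweight, and add $\beta_i$. Precomputed alias tables make this choice in constant time. Lemma 8 then applies to $z_i=\psi_i(t_i)$.

The secant slope

$$
s_i=\int_0^1\psi_i'\big(u\,t_i(\sigma^j)+(1-u)\,t_i(\sigma)\big)\,du
$$

is also estimable: draw $u$ and apply Lemma 8 to $\psi_i'$. Since $\Delta_jz_i=s_i\Delta_jt_i$, we have the exact path expansion

$$
\Delta:=\Delta_j\log|\Psi|=-2\sigma_j\sum_{i_1,\dots,i_L}c_{i_L}s_{i_L}W^{(L)}_{i_Li_{L-1}}\cdots s_{i_1}W^{(1)}_{i_1j}.
$$

Let $\mu_k$ be the total absolute weight of the paths from $k$ to the output, with the slopes omitted. These numbers can be computed in one backward pass, and $\mu_j\le A$. If $\mu_j=0$, then $\Delta=0$. Otherwise sample a path from $j$, stepping from $k$ to $i$ with probability $|W_{ik}|\mu_i/\mu_k$. Multiply $-2\sigma_j\mu_j$ by the sign of the path weight and by independent estimates of its $L$ slopes. The result $Y$ has mean $\Delta$ and satisfies $|Y|\le C$ for a constant $C$.

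We finish with the two-coin algorithm of Ref. [23]. In each round, choose a sign $\pm$ uniformly and draw a Poisson number of coins with mean $2C$. Each coin has bias $(1\pm Y/C)/2$, with a fresh $Y$. Given the sign, all coins show heads with probability $e^{-C\pm\Delta}$. Repeat until this happens, and flip the spin if the last sign was $+$.

The flip probability is

$$
\frac{e^{\Delta}}{e^{\Delta}+e^{-\Delta}}=\frac{|\Psi(\sigma^j)|^2}{|\Psi(\sigma^j)|^2+|\Psi(\sigma)|^2},
$$

which is the heat-bath rule. The expected number of rounds is at most $e^C$, so Wald's identity gives $O(1)$ expected time. ∎

## Appendix F: The three exponents are optimal

### 1. Upper bounds

For $\kappa\ge1$, use part 3 of Theorem 2. Now let $\kappa<1$. For $s,t\ge0$ with $s+t<1$,

$$
\sum_y\langle x-y\rangle^{-D(1-s)}\langle y-j\rangle^{-D(1-t)}=O(\log N)\,\langle x-j\rangle^{-D(1-s-t)} .\tag{F1}
$$

Indeed, let $u$ be the smaller and $v$ the larger of $\langle x-y\rangle$ and $\langle y-j\rangle$. The summand is at most $u^{-D}v^{-D(1-s-t)}$. We also have $v\ge\langle x-j\rangle/2$ and $\sum_yu^{-D}=O(\log N)$.

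Put $\kappa_l=\sum_{m\le l}(1-\alpha_m/D)$. Induction using Eqs. (4), (6) and (F1) bounds both $|\Delta_ja_x^{(l)}|$ and $|\Delta_jh_x^{(l)}|$ by $N^{o(1)}\langle x-j\rangle^{-D(1-\kappa_l)}$. Therefore

$$
I_q\le N^{\max\{0,\,1-q(1-\kappa)\}+o(1)} .
$$

Theorems 2 and 3 give part 1 of Theorem 5, with $q=1/(1-\kappa)$ for (a), $q=2$ for (b) and $q=1$ for (c).

### 2. Hard networks

The lower bounds are immediate when $e=0$, since there are $N$ outputs. For the other cases, take constant mixers $G^{(l)}_{xy}=n^{-\alpha_l}$, which satisfy (B) and Eq. (6). Take $h^{(l)}=a^{(l)}$ for $1\le l<L$. The last field is then the same at every site:

$$
a^{(L)}_x=\xi(\sigma):=N^{\kappa-1}\sum_yh_y^{(0)} .
$$

If $\kappa>1$, scaling $h^{(0)}$ by $N^{1-\kappa}$ reduces the construction to $\kappa=1$. We may thus assume $\kappa\le1$. Let $\chi_x$ be the last activation, which is real, and set

$$
\log\Psi=i\sum_x\chi_x(\xi).
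$$

Equilibrium is uniform, and the Metropolis chain accepts every proposal. All choices of $h^{(0)}$ and $\chi_x$ below satisfy (A) and Eq. (4).

### 3. Unconditional lower bounds

Run the algorithm with all $\chi_x=0$. Suppose it reports the amplitude of $\sigma$ without ever evaluating some $\chi_x$ in the open unit ball around $\xi(\sigma)$. Replace that $\chi_x$ by a standard smooth bump supported in the ball and equal to $1$ at its centre. The run is unchanged, but the correct answer changes by $i$.

There are finitely many pairs $(\sigma,x)$, so this event has probability zero for an always correct algorithm. The algorithm therefore makes at least $NM$ evaluations, where $M$ is the largest number of reported configurations whose points $\xi$ are pairwise at distance at least $2$. We bound $M$ for each task.

*Task (a), $\kappa=1$.* Take $d=\lceil\log_2N\rceil$ and $h_x^{(0)}=\sigma_xv_x$, with distinct $v_x\in\{0,1\}^d$. From the all-down configuration, flipping $j$ shifts $\xi$ by $2v_j$. Hence $M=N$.

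*Task (c).* Take $d=1$ and $h_x^{(0)}=\sigma_x$, and flip all spins from down to up. The field crosses $[-N^\kappa,N^\kappa]$ in steps of at most $2$. Hence $M=\Omega(N^\kappa)$.

*Task (b), $\kappa>1/2$.* Take $d=3$ and split $\Lambda$ into three parts $\Lambda_c$, each of size at least $N/4$. Choose $h^{(0)}$ so that $\xi_c=R^{-1}\sum_{x\in\Lambda_c}\sigma_x$, where $R=N^{1-\kappa}\ge1$.

For $1\le t\le N$, let $k_c$ count the sites of $\Lambda_c$ proposed an odd number of times in the first $t$ steps. Then

$$
\mathbb Ek_c=\tfrac12|\Lambda_c|\big(1-(1-2/N)^t\big)\ge t/10 .
$$

Changing one proposal changes $k_c$ by at most $2$. The bounded differences inequality gives $\Pr(k_c<t/20)\le e^{-\Omega(t)}$.

Given the proposals, coordinate $c$ of $\xi(X_t)-\xi(X_0)$ is $2/R$ times a sum of $k_c$ independent uniform signs. The three coordinates are independent. Each value of such a sum has probability $O(k_c^{-1/2})$. Hence

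$$
\Pr\big(|\xi(X_t)-\xi(X_0)|<2\big)\le\min\{1,O(R^3t^{-3/2})\}+3e^{-\Omega(t)} .
$$

The sum of these bounds over $t$ is $O(R^2)$.

Let $Y$ count the ordered pairs $(s,t)\in\{1,\dots,N\}^2$ with $|\xi(X_s)-\xi(X_t)|<2$, including those with $s=t$. Stationarity gives $\mathbb EY=O(NR^2)$. Turán's theorem, applied to the graph of close pairs, gives $M\ge N^2/Y$. By Jensen's inequality,

$$
\mathbb EM=\Omega(N/R^2)=\Omega(N^{2\kappa-1}).
$$

This proves part 2.

### 4. Lower bounds for explicit networks

Let $(u_x)$ and $(v_x)$ be the two lists of an OV instance in dimension $d$, padded by repetition to length $N=n^D$. Choose the logistic activations

$$
\chi_x(\xi)=\big(1+(8N)^{2u_x\cdot\xi-1}\big)^{-1}.
$$

Their derivatives of each fixed order are polylogarithmic. At $\xi=v_j$, the sum $\sum_x\chi_x$ is at least $8/9$ if $v_j$ is orthogonal to some $u_x$, and at most $1/8$ otherwise. It therefore suffices to steer $\xi$ through all the $v_j$.

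For task (a) with $\kappa=1$, take $h^{(0)}_x=v_x(1+\sigma_x)/2$. Flipping spin $j$ in the all-down configuration gives $\xi=v_j$. One call to the task solves the OV instance.

For task (c) with $\kappa>0$, reserve $m=\lceil N^{1-\kappa}\rceil$ sites for each channel. A reserved site contributes $N^{1-\kappa}(1+\sigma_x)/(2m)$ to that channel of $h^{(0)}$, and all other contributions vanish. Any Boolean value of $\xi$ can be reached in at most $dm$ flips.

Visiting all $v_j$ takes $N^{2-\kappa+o(1)}$ flips, or $N^{1-\kappa+o(1)}$ calls to the task. A cost of $O(N^{1+\kappa-\delta})$ per call would solve OV in time $N^{2-\delta+o(1)}$ for every constant $C$. This proves part 3 and completes the proof of Theorem 5. ∎
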